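# Graded targets in the liquid Hopfield model: reciprocity limits capacity and accuracy

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the liquid Hopfield model, a mixture of $N$ components can have up to $N-1$ prescribed stable compositions, each of them binary. We determine how far this extends to *graded* targets, whose rescaled densities are drawn independently from a law with a density on a compact interval of positive values. The obstacle is the symmetry of the affinity matrix. Exact retrieval of $p\le N+1$ graded targets requires at least $\binom{p-1}{2}$ adjustable couplings beyond the pairwise ones. At fixed cubic repulsion, therefore, no affinity matrix retrieves more than two. Under an explicit stability condition, which holds for every uniform law, we obtain two sharp results. If each species has its own cubic coefficient, of either sign, the capacity for exact retrieval is $(1+o(1))\sqrt{2N}$. If all species share a fixed non-negative coefficient and $1\ll p\ll N$, the least mean squared relative error (with a penalty for localization) over all affinity matrices and chemical potentials is $(\kappa+o(1))\,p/N$, with an explicit constant $\kappa>0$.

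**Significance statement.** Solvable models of programmable liquids label each component of a phase as enriched or depleted, whereas real condensates hold their components at many different concentrations. We show that this difference changes what a liquid can store. Equilibrium imposes consistency relations among compositions, which binary targets satisfy automatically and random graded targets violate. We compute how many non-linear couplings are needed to satisfy these relations, and how much accuracy is lost without them.

## INTRODUCTION

A cell forms many kinds of condensate from one pool of molecules. The liquid Hopfield model of Braz Teixeira, Carugno, Neri and Sartori [1] explains how such sharing is possible. With a projection rule for the affinities [2] and a cubic self-repulsion, it makes up to $N-1$ target compositions locally stable. Each of these has only two density levels, and the same is true in the extension of the model to phase separation [3]. Measured concentrations in a condensate, however, vary widely between components [4].

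Earlier work on more general targets follows two routes. The first is numerical design. Chen and Jacobs [5] found that randomly perturbing equimolar targets can make their design problem infeasible, even with fewer phases than components. The second comes from neural networks. Cohen and Lengyel [6] store an extensive number of graded patterns, but with asymmetric weights, which an equilibrium liquid cannot have. Two questions remain: how many graded compositions can an equilibrium liquid retrieve, and how accurately?

We answer both with lower bounds valid for every affinity matrix, and with constructions that attain these bounds asymptotically under a stability condition. We first reduce retrieval to two conditions on the compositions. We then treat exact retrieval, and finally approximate retrieval. The theorems are proved in the Supplementary Information (SI).

## RESULTS

**Model and graded targets.** Rescale the densities as $y_i=N\rho_i>0$, and let $\bar y=N^{-1}\sum_i y_i<1$ be the total density. The grand potential $\omega$ of [1] is given by

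$$N\omega(y)=\sum_i\Big(y_i\log y_i+\frac{v_i}{6}y_i^3\Big)+N(1-\bar y)\log(1-\bar y)-\tfrac12y^TWy-\mu\cdot y .$$

Here $W$ is the rescaled affinity matrix ($v_2J/N$ in the notation of [1]), and $v_i$ is the cubic coefficient of species $i$. In [1] these coefficients share one value, which we call $v$. We allow any symmetric $W$ and any vector $\mu$ of chemical potentials. Put

$$F_i(y)=\log y_i+\tfrac12v_iy_i^2+s(\bar y),\qquad s(t)=-\log(1-t).$$

A state is *stable* if $F(y)=Wy+\mu$ and the Hessian $F'(y)-W$ is positive definite.

The targets $x^1,\dots,x^p$ are the columns of an $N\times p$ matrix $X$ with independent entries of law $\nu$. Throughout, $\nu$ is fixed, has a density, is supported in $[x_-,x_+]\subset(0,\infty)$, and has mean $\rho_0<1$. The targets are *retrieved exactly* if all of them are stable. "With high probability" (w.h.p.) means with probability tending to one. Constants $c,C>0$ do not depend on $N$ or $p$.

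**Reciprocity and stability conditions.** For matrices of equal shape write $P\wedge R=P^TR-R^TP$. Let $\mathcal U\subset\mathbb R^p$ be the space of vectors with zero sum, and $\Pi$ the orthogonal projector onto it. The antisymmetric matrices $Z$ with $Z=\Pi Z\Pi$ form a space $\mathcal A$ of dimension

$$m=\binom{p-1}{2}.$$

**Lemma 1.** *Let $Y$ have columns $y^1,\dots,y^p$, and let $F(Y)$ have columns $F(y^\alpha)$. If all the $y^\alpha$ are stable, then*

$$\Pi\,\big(Y\wedge F(Y)\big)\,\Pi=0. \tag{R}$$

*Conversely, some symmetric $W$ and some $\mu$ make them all stable if (R) holds and*

$$(Yu)^TF'(y^\alpha)\,Yu>(Yu)^TF(Y)u\quad\text{for all $\alpha$ and all } 0\ne u\in\mathcal U. \tag{S}$$

The proof is in *Materials and Methods*. We call (R) *reciprocity*, as it is a finite-difference form of the Maxwell relations. The retrieval states of [1] share two density levels and one total density. Every function is affine on two points, so (R) holds automatically there.

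**Admissible cubic strengths.** Let $g(x)=\log x+vx^2/2$. For $x\sim\nu$, write $\tilde x$ and $\tilde g$ for the centered versions of $x$ and $g(x)$, and $\Sigma$ for their covariance matrix. Since $\nu$ has a density, $\det\Sigma>0$. Define

$$A=\Sigma_{11}\,\mathbb E g'(x)-\Sigma_{12},\qquad B=\mathbb E[\tilde x^2g'(x)]-\Sigma_{12}.$$

These are the curvatures at one target in the direction of another target and in its own direction; see Eq. (4). We call $v$ *admissible* if $A>0$ and $B>0$.

This condition can often be met. With $x'$ an independent copy of $x$, strict convexity of $1/x$ gives

$$A+B=\mathbb E\Big[(x-x')^2\Big(\frac1{2x}+\frac1{2x'}-\frac{\log(x/x')}{x-x'}\Big)\Big]>0 .$$

Also $B-A$ is affine in $v$ with slope $\mathbb E\tilde x^3$. Hence some real $v$ is admissible whenever $\mathbb E\tilde x^3\neq0$.

For a uniform law, every $v$ is admissible. Indeed, integration by parts gives $B=3A=\frac32\operatorname{Cov}(\tilde x^2,1/x)$. This is positive because the even part of $1/x$ about $\rho_0$, namely $\rho_0/(\rho_0^2-\tilde x^2)$, increases with $\tilde x^2$.

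**The cost of exact retrieval.** The affinity matrix has about $N^2/2$ free entries, but none of them appears in (R). Only non-linear couplings can enforce it.

**Theorem 1.** *Replace the cubic term by any $C^\infty$ function $\mathcal E(y;t)$, chosen before the targets are drawn, with $K$ adjustable parameters $t\in\mathbb R^K$. If $3\le p\le N+1$ and $K<\binom{p-1}{2}$, then almost surely no choice of $W,\mu,t$ retrieves the targets exactly.*

Thus at fixed $v$ the model retrieves at most two graded targets exactly, and tuning $v$ allows at most three. Two targets can be retrieved w.h.p. as $N\to\infty$: condition (R) is then empty, and (S) follows from $A+B>0$ and the law of large numbers.

**Capacity with species-specific self-interactions.** Species-dependent cubic coefficients appear in [1] as noise in a robustness test. Used as design parameters, they attain the bound of Theorem 1.

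**Theorem 2.** *Let $v\in\mathbb R$ be admissible and fix $\delta>0$. Suppose that $p\to\infty$ and $(1+\delta)\binom{p-1}{2}\le K\le N$. Then w.h.p. the targets are retrieved exactly for some $W$, $\mu$ and real coefficients $v_i$ such that*

$$v_i=v\ \text{ for } i>K,\qquad \max_i|v_i-v|\le Cp\sqrt{N\log N}/K .$$

*Consequently, when all $N$ coefficients are adjustable, the capacity for exact retrieval is $(1+o(1))\sqrt{2N}$.*

The last statement combines the case $K=N$ with Theorem 1. Near this capacity some coefficients may be negative. If $v>0$, $K=N$ and $p\le c\sqrt{N/\log N}$, the displayed bound shows that all of them are repulsive.

**Optimal accuracy.** Now fix $v_i=v\ge0$ for all $i$, and let the stable states differ from the targets. We measure the error in one density by

$$d(x,y)=\log^2(y/x)+\big[(1+vy)(y-2x_+)_+\big]^2 .$$

The first term is the squared relative error on a logarithmic scale. The second penalizes localization, and vanishes unless $y>2x_+$. Let

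$$\varepsilon_*^2=\inf\frac1{Np}\sum_{i,\alpha}d(x_i^\alpha,y_i^\alpha),$$

where the infimum runs over all symmetric $W$, all $\mu$, and all stable states $y^1,\dots,y^p$ of the resulting liquid. With $x'$ again independent of $x$, define

$$\gamma=\mathbb E\big[x'^2\,(g'(x')\,\tilde x-\tilde g)^2\big],\qquad \kappa=\frac{\det\Sigma}{2\gamma}>0 .$$

**Theorem 3.** *Fix $v\ge0$, and let $p\to\infty$ with $p/N\to0$.*

*(i) W.h.p., $\varepsilon_*^2\ge(\kappa-o(1))\,p/N$.*

*(ii) If $v$ is admissible, then w.h.p. $\varepsilon_*^2=(\kappa+o(1))\,p/N$. This error is attained by a liquid with $\|W\|\le C$ whose Hessian is at least $cI$ at all states within distance $c\sqrt N$ of a target.*

Since the sequence $p(N)$ is arbitrary, part (ii) also covers small extensive loads. For every $\delta>0$, every sufficiently small $\lambda>0$, $p=\lfloor\lambda N\rfloor$ and $N$ large, we have $|\varepsilon_*^2/\lambda-\kappa|<\delta$ with probability at least $1-\delta$. A small root-mean-square error $\varepsilon$ therefore corresponds to about $\varepsilon^2N/\kappa$ targets.

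## DISCUSSION

**Summary.** The exact capacity $N-1$ of [1] depends on the binary form of the targets. For graded targets the exact capacity is two. Under the stability condition it rises to about $\sqrt{2N}$ with one adjustable cubic coefficient per species. With a fixed common coefficient, an extensive number of targets carries an error that no choice of affinities removes.

**The role of non-reciprocal interactions.** Reference [1] asks whether dissipation can help retrieval. Suppose that $W$ may be asymmetric in the dynamics $\dot y=Wy+\mu-F(y)$. If $v$ is admissible, $p\to\infty$ and $p\le cN$, then w.h.p. all targets can be made exact, linearly stable fixed points (*Materials and Methods*). The limits above are therefore due to reciprocity. This remark parallels the findings of [6] for neural networks.

**Relationship to previous work.** It is classical that $WP=R$, with $P$ of full column rank, has a symmetric solution exactly when $P^TR$ is symmetric. The matrix $W_0$ in Eq. (1) is familiar from multisecant quasi-Newton methods [7]. Our contribution is the sharp cost of this constraint for liquids, with stability included.

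Large numbers of designed phases are obtained in [5, 8] for equimolar targets whose depleted densities are left free. Thewes and Sollich [9] count coexisting phases without prescribing their compositions. Here every density is prescribed, and this is why the number of pairwise parameters no longer sets the capacity.

**Perspective.** Our results concern local stability and independent target entries, and the constructions use species-dependent chemical potentials. We have not determined the optimal error at loads of order one or for inadmissible $v$. We also do not know whether purely repulsive coefficients reach the capacity $\sqrt{2N}$.

## MATERIALS AND METHODS

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norms, and $\circ$ for the entrywise product. Scalar functions act entrywise.

**Affinity matrix and proof of Lemma 1.** If the $y^\alpha$ are stable, then $F(Y)\Pi=WY\Pi$, which gives (R).

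For the converse, let $P$ have full column rank and put $P^+=(P^TP)^{-1}P^T$. Given $R$ of the same shape, put $S=\frac12(P^TR+R^TP)$ and

$$W_0=RP^++(RP^+)^T-(P^+)^TSP^+,\qquad W=W_0-M(I-PP^+). \tag{1}$$

Direct multiplication gives

$$WP=R-\tfrac12(P^+)^T(P\wedge R),\qquad P^TW_0P=S. \tag{2}$$

The role of $M$ is explained by a form of Finsler's lemma. If $H$ is symmetric, $\|H\|\le C$, and $w^THw\ge c|w|^2$ on the range of $P$, then

$$H+M(I-PP^+)\succeq\tfrac c2I\quad\text{for } M\ge C+\tfrac c2+2C^2/c. \tag{3}$$

To see this, split $w=w_1+w_2$ along the range and its complement, and use $2C|w_1||w_2|\le\frac c2|w_1|^2+\frac{2C^2}{c}|w_2|^2$.

Now let the columns of $\Theta$ be an orthonormal basis of $\mathcal U$, and take $P=Y\Theta$ and $R=F(Y)\Theta$. By (S), $P$ has full column rank. By (R) and (2), $WP=R$, so $\mu=F(y^\alpha)-Wy^\alpha$ does not depend on $\alpha$. By (S) and (3), all Hessians are positive definite for large $M$. ∎

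**Probabilistic estimates.** Let $\theta,\phi,\psi$ be bounded functions, with $\phi,\psi$ centered under $\nu$. Write $\phi_i=(\phi(x_i^\alpha))_\alpha\in\mathbb R^p$ and $\phi_i\wedge\psi_i=\phi_i\psi_i^T-\psi_i\phi_i^T$. The matrices with rows $\tilde x_i$ and $\tilde g_i$ are $\tilde X$ and $\tilde G$. For $p\le N$ we use three standard facts [10].

**(F1)** Fix a set of rows. With probability at least $1-2e^{-t}$, for all $\alpha$ and all unit $u,w$, the sum of $\theta(x_i^\alpha)(\phi_i\cdot u)(\psi_i\cdot w)$ over these rows is within $C(\sqrt{N(p+t)}+t)$ of its mean. This is Bernstein's inequality combined with nets on the sphere.

**(F2)** A matrix $\Phi$ with $n$ rows $\phi_i$ satisfies $\|\Phi\|\le C(\sqrt n+\sqrt p+t)$ with probability at least $1-2e^{-t^2}$. By the sub-Gaussian Chevet inequality, $\mathbb E\sup_{|u|=1}\|\Phi u\|_{\ell^4}\le C(n^{1/4}+\sqrt p)$.

**(F3)** For antisymmetric $Z$, the variable $\langle\phi_i\wedge\psi_i,Z\rangle$ is centered, with $L^q$ norm at most $Cq\|Z\|_F$ for $q\ge2$. This follows by decoupling and two applications of Khintchine's inequality.

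By (F1), w.h.p. as $p\to\infty$, for all $\alpha$ and all unit $u\in\mathbb R^p$,

$$\sum_i\big[g'(x_i^\alpha)(\tilde x_i\cdot u)^2-(\tilde x_i\cdot u)(\tilde g_i\cdot u)\big]=N\big[A(1-u_\alpha^2)+Bu_\alpha^2\big]+O(\sqrt{Np}). \tag{4}$$

**Solvent terms.** Put $\zeta_\alpha=\bar x^\alpha-\rho_0$ and $\sigma_\alpha=s(\bar x^\alpha)-s(\rho_0)$. For $p\to\infty$ and $p\le cN$, Chebyshev's inequality gives w.h.p.

$$N|\zeta|^2+N|\sigma|^2\le Cp. \tag{5}$$

At $Y=X$, the solvent contributes $N\Pi(\zeta\wedge\sigma)\Pi$ to (R). In (S), it adds a non-negative term on the left and $N(\zeta\cdot u)(\sigma\cdot u)=O(p)|u|^2$ on the right.

Hence (S) holds w.h.p. when all $v_i$ equal an admissible $v$ and $c$ is small. This proves the remark on non-reciprocal interactions. In the proof of Lemma 1, use $W=RP^+-M(I-PP^+)$. Then $WP=R$ without (R), and by (3) each $F'(x^\alpha)-W$ has a positive definite symmetric part.

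## Supplementary Information

### I. Counting non-linear couplings: proof of Theorem 1

Let $\mathcal M$ be the set of $(W,\mu,t,Y)$ for which the columns of $Y$ are affinely independent stable states. Their Hessians $H_\alpha$ are invertible. By the implicit function theorem, $\mathcal M$ is a smooth manifold with local coordinates $(W,\mu,t)$. Along any tangent vector,

$$H_\alpha\dot y^\alpha=\dot Wy^\alpha+\dot\mu-\partial_t\nabla\mathcal E(y^\alpha;t)\,\dot t .$$

Since $\dot W$ is symmetric, the matrix $\dot WY+\dot\mu\mathbf 1^T$ lies in the kernel of the linear map $T\mapsto\Pi(Y\wedge T)\Pi$. This map is onto $\mathcal A$, because $Y$ is injective on $\mathcal U$. Its kernel therefore has dimension $Np-m$.

It follows that the projection $(W,\mu,t,Y)\mapsto Y$ has rank at most $Np-m+K<Np$ everywhere on $\mathcal M$. By Sard's theorem, its image has Lebesgue measure zero. Affinely dependent configurations also have measure zero, as $p\le N+1$. Since $X$ has a density, the theorem follows. ∎

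### II. A lower bound on the least eigenvalue

Let $h(x)=x^2/2$, with centered version $\tilde h$. Increasing $v_i$ by one adds

$$a_i=\Pi(\tilde x_i\wedge\tilde h_i)\Pi\in\mathcal A$$

to the left side of (R) at $Y=X$. We show that slightly more than $m$ of these vectors span $\mathcal A$ robustly. See [11] for general results of this kind.

**Lemma 2.** *Fix $\delta>0$. If $p\to\infty$ and $n\ge(1+\delta)m$, then w.h.p. $\sum_{i\le n}\langle a_i,Z\rangle^2\ge cn\|Z\|_F^2$ for all $Z\in\mathcal A$.*

*Proof.* For $Z\in\mathcal A$ we have $\mathbb E\langle a_i,Z\rangle^2=4\det\operatorname{Cov}(x,h(x))\,\|Z\|_F^2$. The determinant is positive, so after rescaling we may assume that $a_i$ is isotropic in $\mathcal A$.

*Projections concentrate.* Let $\mathcal P$ be an orthogonal projector in $\mathcal A$, and put $Z=\mathcal Pa_1$, so that $\|Z\|_F\le Cp$. Resampling $x_1^\alpha$ changes $a_1$ by $\Pi(e_\alpha\wedge w)\Pi$, where $w$ is a combination of $\tilde x_1$ and $\tilde h_1$ with bounded coefficients. It therefore changes $\|\mathcal Pa_1\|_F^2$ by at most

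$$C\big(|(Z\tilde x_1)_\alpha|+|(Z\tilde h_1)_\alpha|+p\big).$$

The squares of these bounds sum to at most $Cp^3$. By the Efron–Stein inequality, $\operatorname{Var}\|\mathcal Pa_1\|_F^2\le Cp^3=o(m^2)$.

*Most directions.* Fix a small $\eta>0$ and consider the first $k=\lfloor(1-\eta)m\rfloor$ vectors. By Chebyshev's inequality, each has squared distance at least $\eta m/2$ from the span of the others, except with probability $O(1/p)$. By Markov's inequality, w.h.p. at least $(1-2\eta)m$ of them have this property.

Let $\Gamma$ be the Gram matrix of these vectors. Each diagonal entry of $\Gamma^{-1}$ is the inverse squared distance from one of them to the span of the rest, so $\operatorname{tr}\Gamma^{-1}\le2/\eta$. Hence at most $\eta m$ eigenvalues of $\Gamma$ lie below $\eta^2m/2$. There is therefore a subspace $\mathcal B\subset\mathcal A$ of dimension at most $3\eta m$ such that

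$$\sum_{i\le k}\langle a_i,Z\rangle^2\ge\tfrac12\eta^2m\,\operatorname{dist}(Z,\mathcal B)^2. \tag{6}$$

*The remaining directions.* We use Mendelson's small-ball inequality [12, Proposition 5.1]. For $n'$ independent copies of $a_1$, a fixed set $T$, and $\xi,t>0$, it states that with probability at least $1-e^{-t^2/2}$,

$$\inf_{Z\in T}\Big(\sum_i\langle a_i,Z\rangle^2\Big)^{1/2}\ge\xi\sqrt{n'}\inf_{Z\in T}\mathbb P\big(|\langle a_1,Z\rangle|\ge2\xi\big)-2w(T)-\xi t .$$

Here $w(T)=\mathbb E\sup_{Z\in T}\langle Z,n'^{-1/2}\sum_i\epsilon_ia_i\rangle$, with independent random signs $\epsilon_i$.

Take $\xi=1/4$. For unit $Z$, the probability on the right is at least a constant $c_0>0$, by (F3) and the Paley–Zygmund inequality. With $t=c_0\sqrt{n'}/2$, the right side is at least $c_0\sqrt{n'}/8-2w(T)$.

Condition on the first $k$ vectors and apply this to the other $n'\ge\delta m$. Let $T$ consist of the unit vectors within distance $\sqrt\eta$ of $\mathcal B$. Isotropy gives $w(T)\le\sqrt{3\eta m}+\sqrt{\eta m}$. For small $\eta$, we obtain $\sum_i\langle a_i,Z\rangle^2\ge cm$ on $T$. Equation (6) gives such a bound for all other unit vectors.

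This proves the lemma for $n\le C_0m$, for any constant $C_0$. For $n>C_0m$ with $C_0$ large, apply the small-ball inequality to all $n$ vectors and the whole unit sphere, for which $w\le\sqrt m$. ∎

### III. Exact retrieval: proof of Theorem 2

Note that $p^2\le CK\le CN$. Write $v_i=v+t_i$. We must solve (R) without destroying (S). To obtain the independence needed for this, we cancel the contribution of each group of species using only species outside that group.

**Reciprocity.** Partition the species into residue classes $I_1,\dots,I_L$ modulo $L$, and put $J_k=\{1,\dots,K\}\setminus I_k$. For a large constant $L$, we have $|J_k|\ge\max\{(1+\delta/2)m,K/2\}$. Set $J_0=J_1$ and

$$b_0=N\Pi(\zeta\wedge\sigma)\Pi,\qquad b_k=\sum_{i\in I_k}\Pi(\tilde x_i\wedge\tilde g_i)\Pi\quad(1\le k\le L).$$

Condition (R) reads $\sum_{k=0}^Lb_k+\sum_it_ia_i=0$.

Define the operator $\mathcal S_k=\sum_{i\in J_k}a_i\langle a_i,\cdot\rangle$ on $\mathcal A$. By Lemma 2, w.h.p. $\mathcal S_k\succeq cK$ for all $k$. Put

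$$t_i^{(k)}=-\langle b_k,\mathcal S_k^{-1}a_i\rangle\,\mathbf 1_{i\in J_k},\qquad t_i=\sum_{k=0}^Lt_i^{(k)} .$$

Then $\sum_it_i^{(k)}a_i=-b_k$, so (R) holds.

**Stability.** Let $u\in\mathcal U$ be a unit vector. By (4) and (5), the left side of (S) exceeds the right side by at least

$$N\min(A,B)-C\sqrt{Np}+\sum_it_iq_i,\qquad q_i=x_i^\alpha(\tilde x_i\cdot u)^2-(\tilde x_i\cdot u)(\tilde h_i\cdot u).$$

It remains to show that $\sum_it_iq_i=o(N)$, uniformly in $\alpha$ and $u$. We have

$$\sum_it_i^{(k)}q_i=-\langle b_k,V_k\rangle,\qquad V_k=\mathcal S_k^{-1}\sum_{i\in J_k}q_ia_i,\qquad \|V_k\|_F^2\le\frac1{cK}\sum_{i\in J_k}q_i^2 .$$

By the $\ell^4$ bound in (F2) and Markov's inequality, w.h.p. the last sum is at most $CK\log^4p$ for all $\alpha,u$. Thus $\|V_k\|_F\le C\log^2p$, on an event determined by the rows in $J_k$.

Condition on these rows. For $k\ge1$, the matrix $b_k$ is independent of them. By (F3) and Bernstein's inequality, for fixed $V\in\mathcal A$ and $0<z\le CN$,

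$$\mathbb P\big(|\langle b_k,V\rangle|>C\|V\|_F\sqrt{Nz}\big)\le2e^{-z}. \tag{7}$$

Take $z=4p$, and a union bound over $\alpha$ and over a $\frac14$-net of the unit sphere of $\mathcal U$ with at most $9^p$ points. Since $\langle b_k,V_k\rangle$ is a quadratic form in $u$, its largest absolute value on the sphere is at most twice that on the net. This gives the uniform bound $C\sqrt{Np}\log^2p=o(N)$. For $k=0$, Eq. (5) gives $\|b_0\|_F\le Cp$, hence the bound $Cp\log^2p=o(N)$. So (S) holds, and Lemma 1 provides $W$ and $\mu$.

**Size of the coefficients.** We have $\|\mathcal S_k^{-1}a_i\|_F\le Cp/K$. For $k\ge1$, apply (7) with $z=2\log N$ and a union bound over $i$. For $k=0$, use $\|b_0\|_F\le Cp\le C\sqrt N$. This gives $\max_i|t_i|\le Cp\sqrt{N\log N}/K$. ∎

### IV. The linearized reciprocity condition

From now on $v\ge0$, $p\to\infty$ and $p/N\to0$, and $o(\cdot)$ is understood in probability. For $N\times p$ matrices, write $U\approx U'$ if $\|U-U'\|_F=o(p)$.

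The failure of reciprocity at the targets is measured by $Z_0=\tilde X\wedge\tilde G$. W.h.p.,

$$\|\tilde X\|+\|\tilde G\|\le C\sqrt N,\qquad\|Z_0\|\le C\sqrt{Np},\qquad\|Z_0\|_F^2=(2\det\Sigma+o(1))Np^2. \tag{8}$$

The first two bounds follow from (F2) and (F1). For the third, each off-diagonal entry of $Z_0$ has second moment $2N\det\Sigma$ and fourth moment $O(N^2)$. Entries with disjoint index pairs are independent, so $\operatorname{Var}\|Z_0\|_F^2=O(N^2p^3)$.

For antisymmetric $p\times p$ matrices $Z$, define

$$\mathcal LZ=2X\circ\big(g'(X)\circ(\tilde XZ)-\tilde GZ\big).$$

Since $\langle Z,P\wedge R\rangle=2\langle PZ,R\rangle$, the adjoint is

$$\mathcal L^*\ell=\tilde X\wedge\big(X\circ g'(X)\circ\ell\big)+(X\circ\ell)\wedge\tilde G .$$

This is the first-order change of $Z_0$ when $\log X$ changes by $\ell$.

Apply (F1) to each column of $\mathcal LZ$. Because $Z_{\alpha\alpha}=0$, the entries $(\tilde XZ)_{i\alpha}$ and $(\tilde GZ)_{i\alpha}$ do not involve $x_i^\alpha$. Hence, uniformly in $Z$,

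$$\|\mathcal LZ\|_F^2=(4\gamma+o(1))N\|Z\|_F^2. \tag{9}$$

The next lemma controls the terms beyond first order. Put

$$\eta=(p/N)^{1/4},\qquad\tau=\sqrt p\,\min(p,N/p)^{1/4},$$

so that $\eta=o(1)$, $\tau=o(p)$ and $\tau=o(\sqrt N)$.

**Lemma 3.** *Let $\theta$ be bounded, $\Phi\in\{\tilde X,\tilde G\}$, and $U=N^{-1}\theta(X)\circ(\Phi Z_0)$. Then $U\approx U'$ for some $U'$ with entries bounded by $\eta$, and $U\approx U''$ for some $U''$ with $\|U''\|\le\tau$.*

*Proof.* Partition the rows into at most $N/p$ groups, each of size between $p$ and $2p$. Let $Z_k$ be the contribution of group $k$ to $Z_0$. Write $U=U_1+U_2$, where in the rows of group $k$ the matrix $U_1$ uses $Z'=Z_0-Z_k$ in place of $Z_0$, and $U_2$ uses $Z_k$.

Denote restriction to the rows of group $k$ by a subscript. Then $\|\Phi_kZ_k\|_F\le2\sqrt p\,\|\Phi_k\|\|\tilde X_k\|\|\tilde G_k\|$, which has second moment $O(p^4)$ by (F2). Hence $\mathbb E\|U_2\|_F^2\le Cp^3/N$, and $U_2\approx0$.

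Given $Z'$, the rows $w_i$ of $U_1$ in group $k$ are independent and identically distributed. Conditionally, for unit $u$,

$$\mathbb Ew_{i\alpha}^4\le C\|Z'\|^4/N^4,\qquad\mathbb E(w_i\cdot u)^2\le C\|Z'\|^2/N^2 .$$

The first bound is Khintchine's inequality. For the second, split $\theta$ into its mean and its centered part. These contribute at most $CN^{-2}|Z'u|^2$ and $CN^{-2}\sum_{\alpha,\beta}u_\alpha^2(Z'_{\beta\alpha})^2$, respectively.

Summing over group $k$, still conditionally on $Z'$,

$$\mathbb E\Big\|\sum_iw_iw_i^T\Big\|_F^2\le2p\,\mathbb E|w_i|^4+4p^2\,\|\mathbb Ew_iw_i^T\|_F^2\le Cp^3\|Z'\|^4/N^4 .$$

By (F1), $\mathbb E\|Z'\|^4\le CN^2p^2$. Adding up the groups, we find

$$\mathbb E\sum_{i,\alpha}(U_1)_{i\alpha}^4\le Cp^3/N,\qquad\mathbb E\|U_1^TU_1\|_F\le Cp^{3/2}.$$

Clipping the entries of $U_1$ to $[-\eta,\eta]$ changes it in Frobenius norm by at most $\eta^{-1}\big(\sum(U_1)_{i\alpha}^4\big)^{1/2}=o(p)$. Capping its singular values at $\tau$ changes it by at most $\tau^{-1}\|U_1^TU_1\|_F=o(p)$. ∎

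### V. Lower bound on the error: proof of Theorem 3(i)

Let the columns of $Y$ be stable, and put $D=\sum_{i,\alpha}d(x_i^\alpha,y_i^\alpha)$. We may assume $D\le2\kappa p^2$. All estimates below are uniform over such $Y$. Put $\ell=\log(Y/X)$ entrywise, and define remainders $e,e'$ by

$$\Delta=Y-X=X\circ\ell+e,\qquad\Delta'=g(Y)-g(X)=X\circ g'(X)\circ\ell+e'.$$

Entrywise, we have

$$|\Delta|+|\Delta'|\le C\sqrt d,\qquad|e|+|e'|\le C\min(d,\sqrt d). \tag{10}$$

For $y\le3x_+$, the first bound holds because $y$ and $g(y)$ are Lipschitz functions of $\log y$. For larger $y$, it follows from the penalty term in $d$. The second bound follows from the first when $d>1$, and from Taylor's formula when $d\le1$.

Let $Q$ be the orthogonal projector in $\mathbb R^p$ whose kernel is spanned by $\mathbf 1$ and $(\bar y^\alpha)_\alpha$. Multiplying (R) by $Q$ on both sides removes the constants and the solvent term:

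$$Q\big(Z_0+\tilde X\wedge\Delta'+\Delta\wedge\tilde G+\Delta\wedge\Delta'\big)Q=0 .$$

The bracket is thus orthogonal to $Z=QZ_0Q$. By (8) and (10),

$$|\langle Z,\Delta\wedge\Delta'\rangle|\le C\|Z_0\|D=o(Np^2).$$

The other three terms have Frobenius norm $O(p\sqrt N)$. Since $Z-Z_0$ has rank at most four, $\|Z-Z_0\|_F\le C\sqrt{Np}$. Replacing $Z$ by $Z_0$ in these terms therefore costs $O(Np^{3/2})$, and we obtain

$$\|Z_0\|_F^2+\langle\mathcal LZ_0,\ell\rangle+2\langle\tilde XZ_0,e'\rangle-2\langle\tilde GZ_0,e\rangle=o(Np^2).$$

By Lemma 3 and (10), the last two terms on the left are at most $CN\big(\eta D+o(p)\sqrt D\big)=o(Np^2)$ in absolute value. The Cauchy–Schwarz inequality, together with (8) and (9), now gives

$$D\ge\|\ell\|_F^2\ge(1-o(1))\frac{\|Z_0\|_F^2}{4\gamma N}=(\kappa-o(1))\,p^2 .$$

Dividing by $Np$ completes the proof. ∎

### VI. An optimal liquid: proof of Theorem 3(ii)

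We displace the targets by the least-squares solution of the linearized condition, and apply (1) to the displaced targets. Local convexity, which is also used for neural networks in [13], then yields true stable states nearby.

**Displaced targets.** Put

$$\ell_*=-\frac{\mathcal LZ_0}{4\gamma N},\qquad E=X\circ\ell_*,\qquad E'=g'(X)\circ E .$$

By (8) and (9), $\|\ell_*\|_F^2=(\kappa+o(1))p^2$ and $\|Z_0+\mathcal L^*\ell_*\|_F=o(p\sqrt N)$.

Each of $E,E'$ is a sum of two matrices of the form in Lemma 3. So there are $\hat E\approx E$ and $\hat E'\approx E'$ with operator norms at most $2\tau$. Let $\check E$ be $\hat E$ with its entries clipped to $[-2\eta,2\eta]$. Clipping is a contraction in Frobenius norm, and by Lemma 3 it fixes a matrix that is $\approx E$. Hence $\check E\approx E$. The columns of $\check E$ have norm at most $2\tau$.

**The liquid.** Set $P=\tilde X+\hat E$ and $R=\tilde G+\hat E'$. By (F1), $\|P^TP/N-\Sigma_{11}I\|=o(1)$. Also $\|R\|\le C\sqrt N$. In the expansion

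$$P\wedge R=Z_0+\tilde X\wedge\hat E'+\hat E\wedge\tilde G+\hat E\wedge\hat E',$$

the first three terms sum to $Z_0+\mathcal L^*\ell_*$ up to $o(p\sqrt N)$ in Frobenius norm. The last has Frobenius norm $O(\tau p)$. Using also (8) for the operator norm,

$$\|P\wedge R\|_F=o(p\sqrt N),\qquad\|P\wedge R\|=o(N). \tag{11}$$

Define $W$ by (1), with a constant $M$ to be chosen, and note that $\|W_0\|\le C$. Put

$$\mu=\big(\mathbb Eg(x)+s(\rho_0)\big)\mathbf 1-\rho_0W\mathbf 1 .$$

**Convexity near each target.** Let $\mathcal K_\alpha=\{y\in(0,\infty)^N:|y-x^\alpha|\le r\sqrt N\}$. For a small constant $r$, Eq. (5) shows that $\bar y$ is bounded away from one on $\mathcal K_\alpha$. The function $\vartheta(y)=\min\{g'(y),\max_{[x_-,x_+]}g'\}$ is bounded and Lipschitz on $(0,\infty)$. The Hessian at $y$ is at least $\operatorname{diag}(\vartheta(y_i))-W$.

For $y\in\mathcal K_\alpha$, at most $rN$ indices have $|y_i-x_i^\alpha|>\sqrt r$. On the other indices, $|\vartheta(y_i)-g'(x_i^\alpha)|\le C\sqrt r$. By (F2) and a union bound, w.h.p. every submatrix of $\tilde X$ with at most $rN$ rows has squared norm at most $CNr\log(e/r)\le CN\sqrt r$. Combining this with (2), (4) and $\tau=o(\sqrt N)$, we get for all unit $u\in\mathbb R^p$

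$$(Pu)^T\big[\operatorname{diag}(\vartheta(y_i))-W_0\big]Pu\ge N\big(\min(A,B)-C\sqrt r-o(1)\big).$$

Fix $r$ small. By (3), a constant $M$ makes the Hessian at least $cI$ on every $\mathcal K_\alpha$. In particular $\|W\|\le C$.

**The displaced targets are nearly stationary.** Let $\check Y=X+\check E$. Let $\check\sigma_\alpha$ be $s$ evaluated at the total density of $\check y^\alpha$, minus $s(\rho_0)$. The gradients of $N\omega$ at the columns of $\check Y$ form the matrix

$$\mathcal G=\big[g(\check Y)-g(X)-\hat E'\big]+\big[R-WP\big]+W(\hat E-\check E)+\mathbf 1\check\sigma^T .$$

Each of the four terms is $\approx0$ and has columns of norm $o(\sqrt N)$, uniformly:

- For the first, use $g(\check Y)-g(X)=g'(X)\circ\check E+O(\eta|\check E|)$ entrywise. Its columns have norm $O(\tau)$.
- For the second, use (2) and (11).
- For the third, use $\|W\|\le C$ and $\hat E\approx\check E$. Its columns also have norm $O(\tau)$.
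- For the fourth, use $\sqrt N|\check\sigma|\le C(\sqrt N|\zeta|+\|\check E\|)=o(p)$ and $\max_\alpha|\check\sigma_\alpha|\le C(|\zeta|+\eta)=o(1)$.

**The stable states.** Let $y^\alpha$ minimize $\omega$ on the closure of $\mathcal K_\alpha$. By strong convexity, $|y^\alpha-\check y^\alpha|$ is at most a constant times the norm of column $\alpha$ of $\mathcal G$. So $|y^\alpha-x^\alpha|=o(\sqrt N)$, and $y^\alpha$ does not lie on the sphere bounding $\mathcal K_\alpha$. None of its coordinates vanishes, since $y\log y$ has slope $-\infty$ at zero. Thus $y^\alpha$ is stable, and $Y\approx\check Y$.

Subtracting the gradients at $Y$ and $\check Y$ gives $F(Y)-F(\check Y)=W(Y-\check Y)-\mathcal G\approx0$. The solvent part of this difference has Frobenius norm at most $C\|Y-\check Y\|_F$. Hence $g(Y)\approx g(\check Y)$.

Since $v\ge0$ and the entries of $\check Y$ are at most $2x_+$, we have entrywise

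$$|\log(y/\check y)|\le|g(y)-g(\check y)|,\qquad(1+vy)(y-2x_+)_+\le|y-\check y|+2|g(y)-g(\check y)| .$$

The penalty terms therefore sum to $o(p^2)$, and $\log(Y/X)\approx\log(\check Y/X)\approx\ell_*$. We conclude that

$$\sum_{i,\alpha}d(x_i^\alpha,y_i^\alpha)=\|\ell_*\|_F^2+o(p^2)=(\kappa+o(1))\,p^2 ,$$

which matches the lower bound of Sec. V. ∎
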